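\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\Ent}{\mathrm H}
\newcommand{\Inf}{\mathrm I}
\newcommand{\Def}{\mathrm D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf 1}
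\newcommand{\eps}{\varepsilon}

\title{Any-Dimensional Transfer on Sparse Graphs:\\ Erd\H{o}s--R\'enyi Is the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any-dimensional models are fitted on small inputs and used on large ones. On dense graphs, graphon theory explains why this works. Sparse graphs are harder, because quantities such as the maximum cut and the independence ratio are not determined by local statistics. We prove a transfer theorem for random subgraphs of arbitrary regular graphs. Take any $D$-regular graph, of any size, and keep each edge with probability $d/D$. For every maximization problem with a local objective, and every finite spin system with positive weights, the normalized optimum or free energy of this subgraph is at least that of the Erd\H{o}s--R\'enyi graph $G(n,d/n)$, up to an error that vanishes as $n,D\to\infty$ uniformly over the graph. No expansion, girth, symmetry or convexity is assumed. We also give an architecture that is universal for action convergence, and deduce that every action-continuous graph parameter generalizes across sizes on bounded-average-degree samples from any graphon. The proof replaces an arbitrary solution by a planted one with boundedly many hidden labels, and then shows that the information carried by a planted graph does not depend on the graph it is drawn from.
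\end{abstract}

\section{Introduction}

A graph parameter makes sense on graphs of all sizes, and one would like to learn it from small examples. Yao, Levin and D\'iaz~\cite{YLD} formulate universality for such tasks by passing to a compact space of limit objects, and they construct a universal architecture on the space of graphons. There, approximation and transfer fit together well. A large dense graph is close to a small random sample of itself, so a continuous model that is accurate on small graphs is accurate on all graphs. They leave open the extension to sparse graph limits, including the action convergence of Backhausz and Szegedy~\cite{BS}.

For sparse graphs the serious obstacle is transfer. Consider random subgraphs of average degree $d$ of a complete graph, a hypercube and a high-dimensional torus. Locally they all look like the same Poisson tree, so message-passing networks cannot tell them apart. Their optimal cuts and independent sets, however, are global objects, which can depend on both the size and the geometry of the ambient graph. This leads to our main question.
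\begin{center}
\fbox{\it What does a small sparse random graph tell us about all large ones?}
\end{center}

One cannot hope for equality, since every subgraph of the hypercube is bipartite. We prove that geometry can only help: whatever is achievable on an Erd\H{o}s--R\'enyi graph is achievable on a random subgraph, with the same average degree, of every regular graph of large degree.

\paragraph{Main contributions.}
\begin{enumerate}[label={},leftmargin=*]
\item (\textbf{\textit{Transfer}}) Among all regular ambient graphs of large degree, the complete graph asymptotically minimizes every local optimum and every free energy (Theorem~\ref{thm:main}). The error is uniform in the ambient graph, whose size may be arbitrarily large compared with its degree.
\item (\textbf{\textit{Universality}}) Maximizing a DeepSets readout over latent node features gives an architecture that is universal for action convergence (Theorem~\ref{thm:univ}). Together with the transfer theorem, this shows that every action-continuous parameter has a limit on sparse samples from a graphon, and that the limit is continuous in the cut metric (Corollary~\ref{cor:graphon}).
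\end{enumerate}

\paragraph{Outline.} We first discuss related work. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:univ} treats universality. Section~\ref{sec:transfer} states the transfer theorem, its consequences and the steps of its proof. Section~\ref{sec:concl} discusses limitations. Complete proofs are in the appendices.

\subsection{Related work}

\paragraph{Any-dimensional learning.} General frameworks for transfer across dimensions appear in~\cite{LMDV,LC}, and Section~\ref{sec:univ} follows the three-step recipe of~\cite{YLD}. Message-passing networks have been analyzed on sparse limits in~\cite{LJ,AGL}. Bounds obtained from local algorithms hold on all the graphs we consider, but they are not sharp. For independent sets they lose a factor of two at large $d$~\cite{RV}.

\paragraph{The complete graph.} Even when both ambient graphs are complete, our theorem says that optima and free energies of $G(n,d/n)$ converge. Questions of this kind were raised in~\cite{BR,HLS,BBS}. The interpolation method answers them under convexity assumptions~\cite{BGT,Gam}, and M\'ezard--Parisi formulas are now available for certain Ising and Potts models~\cite{OAI,Pan}. For dense Gaussian spin glasses, Ho~\cite{Ho} removed convexity by comparing sizes $n$ and $kn$, and the limit is identified in~\cite{CHI}. Our subject is the comparison with an arbitrary ambient graph; convergence is a special case.

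\paragraph{Other ambient graphs.} The closest results we know are the Kac limit of Franz and Toninelli~\cite{FT} for convex diluted models, the lower bound of Bates and Sohn~\cite{BaSo} for balanced Gaussian models with a fixed number of species, and the work of Montanari and Ren~\cite{MR} on Ising models under a spectral condition. Each restricts the model, the geometry or both.

\paragraph{Techniques.} Quiet planting goes back to~\cite{AC,KZ}. Revealing a few coordinates to remove posterior correlations is the pinning method of~\cite{Mon,CKPZ}, and our third-moment estimate is modeled on stochastic localization~\cite{Eld}. Concentration of posterior statistics in Bayes-optimal inference is studied in~\cite{BP}. We also use the energy-increment form of the regularity lemma~\cite{Tao}, Marton's transport inequality~\cite{Mar} and Spencer's analysis of greedy matchings~\cite{Spe}.

\section{Preliminaries}\label{sec:prelim}

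\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, and $\Ent$, $\Inf$, $\KL$ for entropy, mutual information and relative entropy, in nats. The two ends of an ordered edge are its \emph{tail} and \emph{head}. For a random sequence $Y$ of edges in $[n]^2$ and a random variable $S$, define the \emph{deficiency}
\[
\Def(Y\mid S)=\EE|Y|\log n^2-\Ent(Y\mid S).
\]
When the length is fixed, this is the mean relative entropy from the uniform law. It is then nonnegative, obeys the chain rule and increases under conditioning. Deleting a random set $I$ of positions increases the deficiency by at most $\Ent(I)$.

We use \emph{Marton's inequality}~\cite{Mar}: if $\mu$ is a product of $N$ probability measures, then any law $\nu$ can be coupled with $\mu$ so that the expected number of differing coordinates is at most $\sqrt{N\,\KL(\nu\|\mu)/2}$.

\paragraph{Action convergence.} Let $M$ be a real $N\times N$ matrix and put $\|M\|_{\infty\to1}=\max_{x\in[-1,1]^N}\frac1N\|Mx\|_1$. The \emph{$k$-profile} $\cS_k(M)$ is the set of empirical laws of the rows of $(x,Mx)$, as $x$ ranges over $[-1,1]^{N\times k}$. The \emph{action distance} between $M$ and $M'$ is $\sum_k2^{-k}d_H(\cS_k(M),\cS_k(M'))$, where $d_H$ is the Hausdorff distance for the L\'evy--Prokhorov metric. It recovers graphon convergence for normalized dense graphs and local-global convergence for graphs of bounded degree~\cite{BS}. We identify a sparse graph with its adjacency matrix.

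\paragraph{Sparse random graphs.} The average degree $d>0$ is fixed throughout.

\begin{definition}
A \textbf{host} is a symmetric matrix $A$ with entries in $[0,1]$ and all row sums equal to $d$. The random graph $G(A)$ contains each pair $u\ne v$ independently with probability $A_{uv}$.
\end{definition}

The $n\times n$ host $J_n$ with all entries $d/n$ gives $G(n,d/n)$. The adjacency matrix of a $D$-regular graph, multiplied by $d/D$, gives bond percolation on that graph.

Give each vertex $v$ of a multigraph $G$ an \emph{input} $y_v\in[p]$ and a \emph{state} $x_v\in[q]$. The \emph{star} of $v$ consists of $(y_v,x_v)$ and the vector that counts the neighbors of $v$ with each value in $[p]\times[q]$.

\begin{definition}
Let $\rho$ map stars to $\RR^r$ and be Lipschitz in the count vector, and let $\sigma\colon\RR^r\to\RR$ be Lipschitz. For $G$ on $N$ vertices, the \textbf{energy} and the \textbf{free energy} are
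\[
\cE(G,y,x)=\sigma\Big(\frac1N\sum_v\rho(\mathrm{star}(v))\Big),\qquad
\Phi(G,y)=\frac1N\log\sum_{x\in[q]^N}e^{N\cE(G,y,x)} .
\]
For a host $A$ we set $\Phi(A)=\EE\,\Phi(G(A),y)$, with $y$ uniform and independent of $G(A)$.
\end{definition}

This covers all finite spin systems with positive pair weights. Scaling $\sigma$ recovers maximization, and a nonlinear $\sigma$ can impose global constraints. Changing one edge changes $N\Phi$ by $O(1)$, and changing $y_v$ changes it by $O(1+\deg v)$. Hence, at a cost $O(\max A_{uv})$, we may replace $G(A)$ by a Poisson process of ordered edges with intensity $A/2$.

\section{How to approximate functions of sparse graphs?}\label{sec:univ}

\paragraph{Step 1 (Compact sets).} For $c\ge1$, let $\cX_c$ be the completion in the action distance of the set of matrices of all sizes with $\|M\|_{\infty\to1}\le c$. It contains all graphs of average degree at most $c$. Let $\cP_c$ be the set of laws on $\RR^{2k}$ whose coordinates have absolute first moments at most $c$.

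\begin{proposition}[{Compactness, \cite[Lemmas 2.9--2.11]{BS}}]\label{prop:compact}
The spaces $\cP_c$ and $\cX_c$ are compact, and the profiles of points of $\cX_c$ are closed subsets of $\cP_c$.
\end{proposition}

\paragraph{Step 2 (Continuity).} In the spirit of energy networks~\cite{BM}, define a \emph{latent layer} by
\[
\Lambda(M)=\max_{x\in[-1,1]^{N\times k}}\sigma\Big(\frac1N\sum_v\rho\big(x_v,(Mx)_v\big)\Big)=\max_{\mu\in\cS_k(M)}\sigma\Big(\int\rho\,d\mu\Big),
\]
where $\rho,\sigma$ are ReLU networks and $\rho$ is bounded. Let $\cF_{\rm lat}$ consist of all functions $g(\Lambda_1,\dots,\Lambda_s)$ with $g$ a ReLU network.

\begin{theorem}[Continuity of $\cF_{\rm lat}$]\label{thm:cont}
Every function in $\cF_{\rm lat}$ is continuous on $\cX_c$.
\end{theorem}

\paragraph{Step 3 (Universality).} Both theorems of this section are proved in Appendix~\ref{app:univ}.

\begin{theorem}[Universality of $\cF_{\rm lat}$]\label{thm:univ}
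The class $\cF_{\rm lat}$ is dense in $C(\cX_c)$.
\end{theorem}

The argument is short. Its role is to reduce statements about all continuous parameters to statements about local maximization problems, which we take up next.

\section{Transfer across sizes and hosts}\label{sec:transfer}

The following is our main result.

\begin{theorem}[Transfer]\label{thm:main}
For every $d>0$, every free energy $\Phi$ and every $\eps>0$, there is $\delta>0$ such that
\[
\Phi(A)\ \ge\ \Phi(J_n)-\eps
\]
for all $n\ge1/\delta$ and all hosts $A$, of any size, with entries at most $\delta$.
\end{theorem}

Taking $A=J_N$ shows that $\Phi(J_n)$ converges and that its limit is the best possible lower bound. The theorem and the next three corollaries are proved in Appendix~\ref{app:main}.

\subsection{Random subgraphs of regular graphs}

\begin{corollary}[Containment of profiles]\label{cor:profile}
For all $k$ and $\eps>0$ there is $\delta>0$ such that, for $A$ and $n$ as above, with probability at least $1-\eps$ every law in $\cS_k(G(J_n))$ is within distance $\eps$ of $\cS_k(G(A))$.
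\end{corollary}

\begin{corollary}[Classical parameters]\label{cor:classic}
Let $H_j$ be arbitrary $D_j$-regular graphs with $D_j\to\infty$, and keep each edge with probability $d/D_j$. In expectation and per vertex, the independence number and the maximum cut of the resulting graphs are at least their limits on $G(n,d/n)$, up to $o(1)$. The minimum bisection and the domination number are at most their limits on $G(n,d/n)$, up to $o(1)$.
\end{corollary}

\subsection{Sparse samples from graphons}

For a graphon $W\colon[0,1]^2\to[0,1]$, let $G_n(W)$ join $u$ and $v$ with probability $dW(X_u,X_v)/n$, where $X_1,\dots,X_n$ are independent and uniform.

\begin{corollary}[Size generalization]\label{cor:graphon}
For every $f\in C(\cX_{d+1})$ there is a function $f_\infty$ on graphons, continuous in the cut metric, such that $f(G_n(W))\to f_\infty(W)$ in probability, uniformly in $W$.
\end{corollary}

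Here $G_n(W)\in\cX_{d+1}$ with probability tending to one. The limit $f_\infty$ lies in the space for which the graph architecture of~\cite{YLD} is universal.

\subsection{A recipe for transfer}\label{sec:recipe}

To show that good states exist on $G(A)$, it suffices to sample the states first and then build around them a graph whose law is close in relative entropy to that of $G(A)$. We do this in three steps.

\paragraph{Step 1 (Planting).} We first show that on the complete host every solution can be produced in this way by a mechanism of bounded complexity.

\begin{definition}
A random edge sequence $Y$ is \textbf{$Q$-planted} given $X$ if its edges admit a random coloring $c$ with $Q$ colors such that the law of $(X,c,Y)$ is unchanged when the heads are permuted uniformly at random within each color class.
\end{definition}

If $z$ is a list of $n$ stars, let $\err(z,Y)$ be the total $\ell_1$ distance between the count vectors recorded in $z$ and those computed in $Y$ from the inputs and states recorded in $z$.

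\begin{proposition}[Planting]\label{prop:plant}
Given $d,p,q,\eps$ there is $Q$ such that the following holds for all large $n$. Let $Y_0$ be a uniform sequence of $\lfloor dn/2\rfloor$ edges, let $(y,x)$ be jointly distributed with $Y_0$ in any way, and let $z$ be the resulting list of stars. Then there is a sequence $Y$ with $|Y|\le|Y_0|$ that is $Q$-planted given $z$ and satisfies
\[
\EE\,\err(z,Y)\le\eps n,\qquad \Def(Y\mid S)\le\Def(Y_0\mid S)+\eps n\quad\text{for }S\in\{y,z\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:plant}. It resamples the edges in batches. The main point is that the conditional law of the next batch can be computed with boundedly many rounds of messages along the edges already resampled.

\paragraph{Step 2 (A local model).} A planted sequence is summarized by the distribution of colors around a vertex, and this description can be run on any host. A \emph{type} is a pair in $[p]\times[q]$ together with a list of at most $\Delta$ \emph{slots}. Each slot is a tail or a head and has a color in $[Q]$. A law $\tau$ on types is \emph{balanced} if tails and heads of each color $c$ have the same mean number $\alpha_c$. We discard unused colors, require $\alpha_c\ge\alpha_{\min}$ for the others, and put $\alpha=\sum_c\alpha_c$.

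The \emph{greedy model} on a host $A$ of size $N$ has integer parameters $R>R'$ and a time horizon $T$. The vertices receive independent types $\omega_v\sim\tau$. Each slot is placed in an independent uniform \emph{cell} in $[R]$, and $R'$ of the cells are inactive. In every active cell, a tail $i$ at $u$ and a head $j$ at $v$ carry a Poisson clock of rate $w_{ij}K_{ij}$, where
\begin{equation}\label{eq:rates}
w_{ij}=\frac{RA_{uv}}{d\alpha},\qquad K_{ij}=\frac{\alpha}{\alpha_{c_i}}\one[c_i=c_j].
\end{equation}
If the clock rings before time $T$ while both slots are free, they are matched.

Let $S$ be either $y$ or $(y,x)$. The \emph{visible data} $\cV$ consist of $S$, the slots with their directions and cells, and the matched pairs with their times. Colors are hidden. Put $h_S(A)=\Ent(\omega\mid\cV)/N$.

\paragraph{Step 3 (Changing the host).} The relative entropy of the visible graph is bounded by $Nh_S(A)$ plus an explicit term. The last step shows that this quantity does not see the host.

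\begin{proposition}[Host independence]\label{prop:host}
Fix $d,p,q,Q,\Delta,\alpha_{\min},\eps$. If $R'$ is large enough, then for all $R>R'$ and $T$ there is $\delta>0$ such that $|h_S(A)-h_S(A')|\le\eps$ for every balanced $\tau$ and any two hosts, of any sizes, with entries at most $\delta$.
\end{proposition}

The proof is in Appendix~\ref{app:host}. Averages of posterior marginals over host neighborhoods are stable under edits and have entropy $o(N)$. They are therefore almost deterministic and respect every symmetry of the host. An arbitrary host has no symmetries, but it is covered by a weighted Cayley graph.

\section{Conclusions and future work}\label{sec:concl}

We have given a universal architecture for action convergence and identified the worst case of every local optimization problem over sparse random subgraphs of regular graphs of large degree. Three limitations remain. The proof gives no useful bound on $\delta$. It bounds the value on a given host from below but does not determine it; we do not know whether this value is asymptotically a continuous function of the host in the action distance. Finally, the randomness of $G(A)$ is essential to the argument, which says nothing about deterministic graphs of large girth.

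\appendix

\section{Missing proofs from Section~\ref{sec:univ}}\label{app:univ}

\begin{proof}[Proof of Theorems~\ref{thm:cont} and~\ref{thm:univ}]
The map $\mu\mapsto\sigma(\int\rho\,d\mu)$ is uniformly continuous on the compact set $\cP_c$. Its maximum over a closed subset is therefore continuous in the Hausdorff distance, which proves continuity.

Take two distinct points of $\cX_c$. For some $k$, some law $\mu$ lies in the profile of one but not in the profile $\cS$ of the other. Bounded ReLU networks separate probability measures, since they approximate indicators of boxes. By compactness of $\cS$, finitely many of them form a map $\rho$ with $\int\rho\,d\nu\ne\int\rho\,d\mu$ for all $\nu\in\cS$. The layer with $\sigma(b)=-\|b-\int\rho\,d\mu\|_1$ separates the two points. By Stone--Weierstrass, polynomials in latent layers are dense in $C(\cX_c)$. Polynomials are in turn uniform limits of ReLU networks on compact sets.
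\end{proof}

\section{Missing proofs for Step 1}\label{app:plant}

We first state the lemma that drives the construction. Let $X$ be a finitely valued random variable that determines colorings $c,c'\in[Q]^m$, a finite family of bits $(\xi_a)_{a\in I}$, and a variable $S$. Assume that $S$ determines how often each color occurs in $c$ and in $c'$. Given $X$, draw a permutation $\pi$ of $[m]$ with
\begin{equation}\label{eq:soft}
\PP(\pi\mid X)\ \propto\ \prod_i\psi(c_i,c'_{\pi(i)}),
\end{equation}
where $\psi$ equals $1$ on the diagonal and $\theta\in(0,1)$ elsewhere. Edge $i$ joins tail $i$ to head $\pi(i)$. Let $\xi_i\in\{0,1\}^{Q^2}$ be the indicator vector of its pair of colors.

A \emph{pin} draws independent uniform indices $i\in[m]$ and $a\in I$ and reveals $(i,\xi_i,a,\xi_a)$. Let $\cG_s$ be generated by $S$, $\pi$ and the first $s$ pins, and let $\langle\cdot\rangle_s$ denote conditional expectation given $\cG_s$. The level $s$ is uniform on $\{0,\dots,\lfloor\eta m\rfloor\}$, and $\EE_s$ averages over $s$ only.

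A \emph{transcript} is a $\sigma$-algebra $\cF$ that contains $X$ and the first $\lfloor\eta m\rfloor$ pins and has the following property. Given $\cF$, at most $2\eta m$ edges are known, the other tails and heads are split into \emph{classes}, and $\pi$ is uniform among the completions that preserve classes.

\begin{lemma}[Posterior means need few messages]\label{lem:query}
Given $Q,\theta,\eta,\eps$ there is $Q'$ such that, for all large $m$ and any law of $X$, some transcript with at most $Q'$ classes satisfies
\[
\frac1{|I|}\sum_{a\in I}\EE\operatorname{Var}\big(\EE_s\langle\xi_a\rangle_s\mid\cF\big)\le\eps .
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:plant}}

Integrals and densities on $[n]^2$ refer to the uniform law. Fix a small $\eps_0$ and put
\[
B=1/\eps_0,\qquad K_0=e^{(B+1)/\eps_0},\qquad M=\log\big((K_0+1)/\eps_0\big).
\]
Choose $\gamma>0$ with $M\sqrt\gamma\le\eps_0$, and let $\delta_0=\eps_0^{\lceil B/\gamma\rceil+2}$. We use the elementary bound
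\begin{equation}\label{eq:tail}
\int(K-b)_+\le\Big(1+\int K\log K\Big)\Big/\log b\qquad\text{for a density $K$ and $b>1$.}
\end{equation}

We maintain two sequences of deterministic lengths, the \emph{old} edges $O=(o_j)$ and the \emph{new} edges $Y$, such that $Y$ is planted given $(z,O)$. Initially $O=Y_0$ and $Y$ is empty. We track three \emph{costs}: $\Def(O,Y\mid y)$, $\Def(O,Y\mid z)$ and $\EE\,\err(z,(O,Y))$. Each round has four stages. Within a round, $Q$ is the current number of colors and $m=|Y|$.

\paragraph{Stage 1 (Softening).} Shuffle $O$ uniformly, which increases no cost. List the heads of $Y$ in uniformly random order, so that $Y=(\mathbf t_i,\mathbf h_{\pi(i)})_i$, with tail colors $c$ and head colors $c'$. Given $(z,O,\mathbf t,\mathbf h,c,c')$, the permutation $\pi$ is uniform among the color-preserving ones. Replace it by a permutation $\pi'$ with law~\eqref{eq:soft}.

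Let $\ell$ count the edges of $\pi'$ whose two colors differ. The number of permutations with a given $\ell$ is at most $\binom m\ell Q^\ell$ times the number with $\ell=0$. Hence $\EE2^\ell\le(1+2\theta Q)^m$ and $\EE\ell\le3\theta Qm$.

Couple $\pi$ to $\pi'$ by rematching these $\ell$ edges uniformly within colors. Given $\pi$, all colors and the set of these tails, the law of $\pi'$ is invariant under color-preserving permutations of that set. It thus has entropy at least $\log(\ell!/Q^\ell)$. Given $\pi'$ and $\ell$, there are at most $\binom m\ell\ell!$ choices for $\pi$. So each deficiency grows by at most $\EE\log(\binom m\ell Q^\ell)+\log(m+1)$, and $\err$ grows by at most $4\ell$.

Choose $\theta$ so that all costs grow by at most $\eps_0\delta_0n$, and rename $\pi'$ as $\pi$. By symmetry, $\pi$ is uniform and independent of $(z,O,Y)$. The sequence $Y$ is still planted, with pairs of colors as its colors.

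\paragraph{Stage 2 (Choosing a window).} By exchangeability, $i_j=\Def(o_j\mid z,Y,o_{<j})$ is nondecreasing in $j$. Delete the old edges with $i_j>B$, which we call \emph{heavy}, and let $J$ be the number that remain. If $J\le\eps_0n$, delete these too and stop.

Otherwise put $k_l=\lfloor\eps_0^lJ\rfloor$. On one of the disjoint intervals $(J-k_l,J-k_{l+1}]$, $0\le l<\lceil B/\gamma\rceil$, the numbers $i_j$ vary by at most $\gamma$. Call this interval the \emph{window} and write it as $(j_0,j_0+k]$. Then $k\ge\delta_0n$. Delete the at most $2\eps_0k$ old edges after it.

For $j$ in the window let $K_j$ be the density of $o_j$ given $(z,Y,o_{<j})$, and let $K=K_{j_0+1}$. These densities form a martingale, so $\EE\,\KL(K_j\|K)=i_j-i_{j_0+1}$. By Pinsker's inequality and~\eqref{eq:tail},
\begin{equation}\label{eq:window}
\EE\|K_j-K\|_1\le\sqrt{2\gamma},\qquad\EE\int(K-K_0)_+\le\eps_0 .
\end{equation}

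\paragraph{Stage 3 (Computing the density).} Let $X=(z,o_{\le j_0},\mathbf t,\mathbf h,c,c')$. Let $S$ be $X$ with $c,c'$ replaced by their color counts. The window is exchangeable given $(X,\pi)$, and independent of $\pi$ given $X$.

Let $Z$ be any function of $(X,\pi)$ and independent randomness, and let $K^Z$ be the density of $o_{j_0+1}$ given $(z,Y,o_{\le j_0},Z)$. The deficiency of an exchangeable sequence of length $k$ is at least $k$ times that of its first term. Therefore
\begin{equation}\label{eq:advice}
\EE\,\KL(K^Z\|K)\le\gamma+\tfrac1k\,\Inf(Z;\text{window}\mid z,Y,o_{\le j_0}).
\end{equation}

First take $Z=(X,\pi)$. Then $K^*=K^Z$ is a function of $X$, and $\EE\int K^*\log K^*$ is bounded in terms of $B$, $Q$ and $\delta_0$. By~\eqref{eq:tail} there is a constant $l_0$ such that
\[
\phi(e)=\gamma\sum_{l=1}^{l_0}\one[K^*(e)\ge l\gamma]
\]
satisfies $\phi\le K^*$ and $\EE\|K^*-\phi\|_1\le2\gamma$. Use these indicators as the bits $\xi_a$.

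Next let $Z$ consist of $S$, $\pi$ and $s$ pins. The mutual information in~\eqref{eq:advice} is at most $\eta m\log(2Q^2)+O(\log n)$, which is below $\gamma k$ for small $\eta$. Thus $\EE\|\langle K^*\rangle_s-K\|_1\le2\sqrt\gamma$ for every $s$. Lemma~\ref{lem:query} now gives a transcript $\cF$ with boundedly many classes such that $\widehat K=K_0\wedge\EE[\EE_s\langle\phi\rangle_s\mid\cF]$ satisfies
\begin{equation}\label{eq:hatK}
\int\widehat K\le1,\qquad\EE\|\widehat K-K\wedge K_0\|_1\le5\sqrt\gamma .
\end{equation}
In the first round $Y$ is empty and we simply take $\widehat K=K\wedge K_0$. In later rounds $m\ge\delta_0n/2$, so the lemma applies.

\paragraph{Stage 4 (Replacing the window).} For a partition $\cP$ of $[n]$, let $\widehat K_\cP$ be the block average of $\widehat K$. Fix an integer $L\ge(K_0+1)^4/\eps_0^4$. The numbers $E_r=\EE\max_{|\cP|\le r}\|\widehat K_\cP\|_2^2$ are nondecreasing and at most $K_0^2$. So some bounded $r\ge pq2^{pq}$ has $E_{r^{L+1}}-E_r\le\gamma$. Let $\cP$ be a maximizer for this $r$. By Pythagoras, every random step function $f$ with at most $r^L$ parts and $|f|\le M$ satisfies
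\begin{equation}\label{eq:reg}
\EE\Big|\int f(\widehat K-\widehat K_\cP)\Big|\le M\sqrt\gamma .
\end{equation}
Let $\widetilde K=(1-\eps_0)\widehat K_\cP+b$, where $b\ge\eps_0$ is the constant that makes $\widetilde K$ a density. Replace the window by $k$ independent samples from $\widetilde K$.

To bound the costs, suppose that a random function $f$ satisfies $\log\eps_0\le f\le M$ and $\int f\le\log(1/\eps_0)$, and lies within $\eps_0/K_0$ in $L^1$ of a step function as in~\eqref{eq:reg}. Decompose
\[
\widetilde K-K_j=(1-\eps_0)(\widehat K_\cP-\widehat K)+(1-\eps_0)(\widehat K-K\wedge K_0)+(K-K_j)+b-\big[K-(1-\eps_0)(K\wedge K_0)\big].
\]
Tested against $f$, the first three terms contribute $O(\eps_0)$, by~\eqref{eq:reg}, \eqref{eq:hatK} and~\eqref{eq:window}. The constant $b$ and the bracket are nonnegative and have expected mass $O(\eps_0)$. Hence
\begin{equation}\label{eq:test}
\EE\int f(\widetilde K-K_j)\le O\big(\eps_0\log(1/\eps_0)\big).
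\end{equation}

Now exchange the edges of the window for the new samples one at a time, starting from the last. For this comparison we may take the window to be conditionally independent of $\widehat K$ and the samples given $(z,Y,o_{\le j_0})$. The exchange at position $j$ changes the mean of any function of the edges by $\EE\int f(\widetilde K-K_j)$, where $f(e)$ is the increment of the function when $e$ is inserted at that position.

For $\err$, the increment lies in $[-2,2]$. Off the diagonal it depends only on the input and state of each endpoint and on which of its counts fall short of the recorded values. So~\eqref{eq:test} applies.

For a deficiency, let $U$ be $(y,Y,o_{\le j_0})$ or $(z,Y,o_{\le j_0})$, and put
\[
\varphi(e_1,\dots,e_k)=\log\EE\Big[\prod_i\widetilde K(e_i)\Bigm|U\Big].
\]
The mean of $\varphi$ on the new samples equals their deficiency given $U$. Its mean on the window is at most the deficiency of the window given $U$. The increment $f$ is the logarithm of a mixture of $r$-step densities with values in $[\eps_0,K_0+1]$. In particular $\int f\le0$. Sampling $L$ terms of the mixture gives the required step approximation, so~\eqref{eq:test} applies again.

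Finally, delete the known edges of the transcript from $Y$, after revealing further edges so that their number is exactly $\lceil2\eta m\rceil$. For small $\eta$ this adds at most $\eps_0k$ to each cost. Append the new samples to $Y$. Color the earlier edges by their classes, and each new edge by the parts of $\cP$ containing its ends. Since $\widetilde K$ is $\cF$-measurable, the result is planted given $(z,o_{\le j_0})$.

\paragraph{Conclusion.} There are at most $d/\delta_0+1$ rounds, so the number of colors stays bounded. Apart from the effect on $\err$ of deleting heavy edges, each cost grows in total by $O(\eps_0\log(1/\eps_0))n$. The cost $\Def(O,Y\mid z)$ starts at most $\Ent(z)=O(n)$, stays nonnegative, and drops by more than $B$ with each heavy edge. So only $O(\eps_0n)$ edges are heavy. Taking $\eps_0$ small completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:query}}

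We show that switching two edges affects the posterior only through their marginals. We then refine the classes until these marginals are unpredictable inside each class, and conclude by induction on Fourier degree. Constants $C$ may depend on $Q,\theta,\eta$ and on the polynomial $h$ below.

Call the elements of $[m]\sqcup I$ \emph{sites}. Let $\sum_b^*$ be the sum over sites in which the elements of $I$ have weight $m/|I|$. For sites $a,b$ and edges $i,j$, put
\[
\mu_a=\langle\xi_a\rangle_s,\qquad\tilde\xi_a=\xi_a-\mu_a,\qquad\Sigma_{ab}=\langle\tilde\xi_a\otimes\tilde\xi_b\rangle_s,\qquad\kappa_{aij}=\langle\tilde\xi_a\otimes\tilde\xi_i\otimes\tilde\xi_j\rangle_s,
\]
\[
\chi_a=1+m\,\EE\big[\,|\langle\xi_a\rangle_{s+2}-\langle\xi_a\rangle_s|^2\bigm|\cG_s\big].
\]
Let $\|\Sigma\|\le m$ be the operator norm of $(\Sigma_{ij})_{i,j\in[m]}$.

\begin{lemma}\label{lem:cum}
Uniformly in the site $a$ and the law of $X$,
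\begin{enumerate}[label=(\roman*)]
\item $\sum_b^*|\Sigma_{ab}|^2+\frac1m\sum_{i,j}|\kappa_{aij}|^2\le C\chi_a$ and $\EE(\EE_s\chi_a)^2\le C$;
\item in probability, $\|\Sigma\|=O(m^{1/2})$ and $\frac1m\sum_{i,j}|\kappa_{aij}|^2=O(m^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $|\Sigma_{ab}|^2$ and $|\kappa_{aij}|^2$ are at most a constant times the variance of $\xi_a$ explained by $\xi_b$ and by $(\xi_i,\xi_j)$, respectively. Averaging over the next two pins gives the first bound. For the second, put $v_s=(\chi_a-1)/m$. Orthogonality of martingale increments gives $\EE[\sum_{s'\ge s}v_{s'}\mid\cG_s]\le2$, whence $\EE(\sum_sv_s)^2\le8$. The bound on $\|\Sigma\|$ follows from $\|\Sigma\|^2\le C\sum_i\chi_i$.

Let $f$ be a coordinate of $\xi_a$, and let $\xi=(\xi_i)_{i\le m}$. Put $v(s)=\langle\tilde f\tilde\xi\rangle_s$ and $w=\langle\tilde f\tilde\xi\rangle_{s+1}-v(s)$, with centering at level $s$ in both. Then $\EE[w\mid\cG_s]=0$ and
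\[
v(s+1)=v(s)+w-\langle\tilde f\rangle_{s+1}\langle\tilde\xi\rangle_{s+1}.
\]
By Cauchy--Schwarz, the expected norms of the last term sum over $s$ to at most $\sqrt m$. The function $G(v)=\sqrt{1+\|v\|^2}$ is $1$-Lipschitz, with Hessian at least $G^{-3}$ times the identity. So
\[
G(v+w)\ge G(v)+\nabla G(v)\cdot w+\frac{G(w)-1}{16\,G(v)^3};
\]
this follows from Taylor's formula for $\|w\|\le1$, and then from convexity along rays. Summing over $s$ and using $\|v\|^2\le m$ gives $\EE[(G(w)-1)/G(v)^3]\le Cm^{-1/2}$. Since $\|v\|^2\le C\chi_a$, we obtain $\EE[G(w)-1\mid\cG_s]=O(m^{-1/2})$ in probability.

The tensor $\kappa_j=\langle\tilde f\tilde\xi\otimes\tilde\xi_j\rangle_s$ is the conditional mean of $w\otimes\tilde\xi_j$ given $\cG_s$ and that the next pin falls on $j$. By Jensen's inequality, $\frac1m\sum_j(G(\kappa_j/2)-1)=O(m^{-1/2})$ in probability. Also $\|\kappa_j\|\le C\|\Sigma\|^{1/2}$ for all $j$. The identity $\|\cdot\|^2=(G-1)(G+1)$ finishes the proof.
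\end{proof}

If $w$ is a tail or a head, the subscript $w$ refers to the edge containing it. For such $w$, and for $w\in I$, put $\beta_{wi}=|\Sigma_{wi}|+\one[w\text{ is an end of }i]$. For unpinned edges $i,j$, let $\nabla_{ij}$ be the change in a function of $\pi$ when their heads are exchanged. Sums over $i,j$ below run over unpinned edges.

\begin{lemma}\label{lem:switch}
For every polynomial $h$ there are random functions $F_{wi}$ on the simplex, with supremum and Lipschitz constant at most $C\beta_{wi}$, such that
\[
\nabla_{ij}h(\mu_w)=F_{wi}(\mu_j)+F_{wj}(\mu_i)+r_{wij}.
\]
The average of $\EE\frac1m\sum_{i,j}(\EE_s|r_{wij}|)^2$ over the tails and heads $w$, or over $w\in I$, tends to zero. So does $\EE\frac1m\sum_{i,j}\big(\EE_s\frac1m\sum_w|\nabla_{ij}h(\mu_w)|^2\big)^2$, where $w$ runs over tails and heads.
\end{lemma}

\begin{proof}
The normalization in~\eqref{eq:soft} depends only on $S$. The switch therefore reweights the posterior by $\xi_i^\top\Psi\xi_j$, where $\Psi$ is a fixed symmetric matrix with entries in $[\theta^2,\theta^{-2}]$. If $w$ is not an end of $i$ or $j$, writing $\xi=\mu+\tilde\xi$ gives
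\[
\nabla_{ij}\mu_w=\frac{\Sigma_{wi}\Psi\mu_j+\Sigma_{wj}\Psi\mu_i}{\mu_i^\top\Psi\mu_j}+O\big(|\kappa_{wij}|+(|\Sigma_{wi}|+|\Sigma_{wj}|)|\Sigma_{ij}|\big).
\]
Take $F_{wi}(\mu)=h(\mu_w+\Sigma_{wi}\Psi\mu/\mu_i^\top\Psi\mu)-h(\mu_w)$. This adds an error $O(|\Sigma_{wi}||\Sigma_{wj}|)$. If $w$ is an end of $i$, its new marginal is a fixed smooth function of $(\mu_i,\mu_j)$ up to $O(|\Sigma_{ij}|)$. This defines $F_{wi}$ in that case, with $r_{wij}=O(|\Sigma_{ij}|)$.

Note that $\sum_j|\Sigma_{ij}|^2\le\|\Sigma\|$. By Lemma~\ref{lem:cum}, the quantity $e=\frac1m\sum_{i,j}r_{wij}^2$ is at most $C\chi_w$ and tends to zero in probability. For any $\zeta>0$,
\[
\EE(\EE_s\sqrt e)^2\le2\zeta+C\,\EE\big[\PP_s(e>\zeta)\,\EE_s\chi_w\big]\le2\zeta+C\,\PP(e>\zeta)^{1/2}.
\]
Minkowski's inequality gives the first limit. Away from the two switched edges, $\nabla_{ij}\mu_w$ is the covariance of $\xi_w$ with a bounded variable that does not depend on $w$. So $\sum_w|\nabla_{ij}\mu_w|^2\le C(1+\|\Sigma\|)$. The second limit follows by the same argument, applied to $e=m^{-2}(1+\|\Sigma\|)\sum_w\chi_w$.
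\end{proof}

Now let $\cF$ be a transcript whose classes have at least $\varrho m$ edges each, where $\varrho$ is fixed or tends to zero slowly enough. Let $\cF_t$ reveal in addition each edge independently with probability $t$. For a function $f$ of $(\cF,\pi)$ with values in a Hilbert space, which may depend on $\cF$, put
\[
q_f(t)=\EE\big\|\EE[f\mid\cF_t]\big\|^2 .
\]
For a tail $u$ and a head $v$ in the same class, let $\nabla f(u,v)$ be the change in $f$ under the switch that joins $u$ to $v$. Give such arrays the squared norm $\sum_{u,v}\|\nabla f(u,v)\|^2/n_u$, where $n_u$ is the number of edges in the class of $u$.

\begin{lemma}\label{lem:reveal}
\begin{enumerate}[label=(\roman*)]
\item If $\EE\|f\|^2\le b$, then along a subsequence $q_f(t)\to\sum_{k\ge0}b_kt^k$ on $[0,1)$, with $b_k\ge0$ and $\sum_kb_k\le b$.
\item We have $q_f'(t)\le2\,\EE\|\nabla f\|^2$. If $f$ is bounded and $r$ is any array of the form $r_1(u)+r_2(v)$, then $q_f'(t)\le2(1-t)^{-2}q_{\nabla f-r}(t)+o(1)$, locally uniformly on $[0,1)$.
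\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider one class of size $n$. Conditioning on the revealed edges averages over permutations of the $n'\sim\mathrm{Bin}(n,1-t)$ hidden tails. The mean of this projection is central, so it acts on the isotypic component of a shape $\lambda$ as a scalar. By the branching rule~\cite[Theorem 2.8.3]{Sag}, the scalar is the probability that a uniform standard tableau of shape $\lambda$ has $1,\dots,n'$ in its first row.

Suppose $\lambda$ has $k$ boxes below the first row. For fixed $k$, the set of their entries is asymptotically uniform, because all sets with minimum above $k$ admit equally many tableaux. So the scalar tends to $t^k$. For $k>k_0$ with $k_0$ fixed, condition on the positions of all entries from the $(k_0+1)$st smallest lower entry onward. The previous case then bounds the scalar by $t^{k_0}+o(1)$. Hence the scalar is $t^k+o(1)$ uniformly in $\lambda$. Multiply over the classes, and let $b_k$ be the limiting weight of $f$ on the components with $k$ lower boxes in total.

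(ii) For hidden $u,v$ in one class, the array $D(u,v)=\EE[\nabla f(u,v)\mid\cF_t]$ equals $\EE[f\mid\cF_t,\pi(u)=v]-\EE[f\mid\cF_t]$. If $n'_u$ counts the hidden edges in the class of $u$, then
\[
q_f'(t)=\frac1{1-t}\,\EE\sum_{u,v\text{ hidden}}\frac{\|D(u,v)\|^2}{n'_u}.
\]
The first bound follows from Jensen's inequality, since $\EE[\one[i,j\text{ hidden}]/n'_i]\le(1-t)/(n_i-1)$ for distinct edges $i,j$ of a class. For the second, $D$ has zero row and column sums in each class, so subtracting $\EE[r\mid\cF_t]$ can only increase the sum of squares. Finally, $n'_u\ge(1-t)n_u/2$ outside an event of exponentially small probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
It suffices to treat an arbitrary sequence of instances with $m\to\infty$, and to make the variance tend to zero along a subsequence, with a number of classes that grows arbitrarily slowly.

\paragraph{Building the transcript.} Enumerate the Bernstein basis polynomials of all degrees on the simplex. Each class has two \emph{sides}, its tails and its heads. For such a polynomial $h$ and $w$ in a side $L$, let $g^h_w$ be $h(\mu_w)$ minus its average over $L$. Define the array $\Gamma_h=(\EE_s\,g^h_wg^h_{w'})$, indexed by pairs in a common side, with squared norm $\sum_L\frac1{m|L|}\sum_{w,w'\in L}(\cdot)^2$. Let primes on functions denote a copy of $(\pi,s)$ that is conditionally independent given $\cF_t$. Then
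\begin{equation}\label{eq:overlap}
q_{\Gamma_h}(t)=\EE\sum_L\frac{|L|}mR_h(L)^2,\qquad R_h(L)=\frac1{|L|}\sum_{w\in L}g^h_w\,(g^h_w)' .
\end{equation}

Start by revealing $X$, the pins, the pinned edges, and the color pair at every tail and head. Repeat the following step. By~\eqref{eq:overlap} at $t=0$, and by writing $(g^h)'$ as an integral of indicators of its level sets, each side has an $\cF$-measurable subset $L'$ with
\[
\EE\Big[\Big(\frac1{|L|}\sum_{w\in L'}g^h_w\Big)^2\Bigm|\cF\Big]\ge\tfrac14\EE[R_h(L)^2\mid\cF].
\]
For each of the first $k$ polynomials, reveal for every tail and head whether its partner lies in the chosen subset. Each class splits into at most $4^k$ classes, and $\pi$ remains uniform within classes. Whenever a class has fewer than $\varrho m$ edges, reveal all its edges.

A step lowers $\EE\frac1m\sum_w(g^h_w)^2\le2$ by at least $q_{\Gamma_h}(0)/4$. So within $k^2$ steps we reach a transcript with $q_{\Gamma_h}(0)\le8/k$ for the first $k$ polynomials. If $\varrho=\varrho(k)$ is small enough, at most $2\eta m$ edges are known. Let $k\to\infty$ so slowly that Lemma~\ref{lem:reveal} applies and the errors in Lemma~\ref{lem:switch} are $o(\varrho^2)$. Pass to a subsequence along which the countably many functions $q_f$ used below converge, with limits $\bar q_f$. Then $\bar q_{\Gamma_h}(0)=0$ for every $h$.

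\paragraph{The gradient of $\Gamma_h$.} By Lemma~\ref{lem:switch} and the product rule, up to an error of norm $o(1)$, the array $\nabla\Gamma_h(u,v)$ is obtained from
\[
\EE_s\big[g^h_{w'}\big(F_{wu}(\mu_v)+F_{wv}(\mu_u)\big)\big]
\]
by centering in $w$ and adding the transpose. These are bounded, $\cF$-measurable linear operations. We treat the term $F_{wu}(\mu_v)$; the other is symmetric. We modify it three times.

First, multiply $F_{wu}$ by $\one[\chi_w,\chi_u\le\lambda]$. By Cauchy--Schwarz in $s$ and Lemma~\ref{lem:cum}(i), the mean squared error is at most
\[
C\,\EE\frac1m\sum_w\PP_s(\chi_w>\lambda)\,\EE_s\chi_w\le C/\lambda .
\]
Second, replace the truncated function by a Bernstein approximation $\sum_la^l_{wu}h_l(\mu)$ of large fixed degree. The error is at most $\zeta\beta_{wu}$, with $\zeta$ as small as we wish. Third, replace $h_l(\mu_v)$ by $g_v^{h_l}$. This changes the array by a function of $u$ alone, which Lemma~\ref{lem:reveal}(ii) permits. We are left with
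\[
M(u,v)_{ww'}=\sum_l\EE_s\big[a^l_{wu}\,g^h_{w'}\,g^{h_l}_v\big].
\]

The $h_l$ form a partition of unity and $|a^l_{wu}|\le C\beta_{wu}$. So $\EE\|M\|^2\le C$, with $C$ \emph{independent of $\lambda$ and $\zeta$}. By the truncation, the rows and columns of $(a^l_{wu})$ have squared norms at most $C\lambda$. Let $L_w$ be the side of $w$, and $L^u$ the side opposite to $u$. The $l$th summand $M_l$ of $M$ satisfies
\begin{equation}\label{eq:close}
q_{M_l}(t)=\EE\frac1m\sum_{w,u}a^l_{wu}(a^l_{wu})'R_h(L_w)R_{h_l}(L^u)\le C\lambda\big(q_{\Gamma_h}(t)+q_{\Gamma_{h_l}}(t)\big).
\end{equation}

\paragraph{Induction on the degree.} Suppose that $\bar q_{\Gamma_h}(t)=O(t^j)$ as $t\to0$ for every $h$. This is trivial for $j=0$. By~\eqref{eq:close}, $\bar q_M(t)=O(t^j)$. By Lemma~\ref{lem:reveal}(i), the coefficients of $\bar q_M$ below degree $j$ vanish, and so $\bar q_M(t)\le Ct^j$ with $C$ independent of $\lambda$ and $\zeta$. Integrate Lemma~\ref{lem:reveal}(ii) from $0$, and then let $\lambda\to\infty$ and $\zeta\to0$. This gives $\bar q_{\Gamma_h}(t)=O(t^{j+1})$. Hence every power series $\bar q_{\Gamma_h}$ vanishes on $[0,1)$.

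\paragraph{Conclusion.} Let $f=(\EE_s\mu_a)_{a\in I}$, with the normalized Euclidean norm. Apply the same three modifications to $\nabla f$. After truncation, $\frac1{|I|}\sum_{b\in I}(a^l_{bu})^2\le C\lambda/m$ by Lemma~\ref{lem:cum}(i). The analogue of~\eqref{eq:close} is therefore
\[
q_{M_l}(t)\le C\lambda\,\EE\frac1m\sum_u|R_{h_l}(L^u)|\longrightarrow0\qquad(t<1).
\]
By Lemma~\ref{lem:reveal}(ii), $\bar q_f$ is constant on $[0,1)$. By the same lemma the functions $q_f$ are uniformly Lipschitz on $[0,1]$, since $\EE\|\nabla f\|^2\le C$. Thus $q_f(1)-q_f(0)\to0$, and this difference is the variance we had to bound.
\end{proof}

\section{Missing proofs for Step 3}\label{app:host}

In this appendix all parameters of the greedy model are fixed, and $o(\cdot)$ refers to the limit in which the largest host entry tends to zero. This forces $N\to\infty$. All estimates are uniform in $\tau$. We allow different active cells to use different hosts on the same vertex set. Given the types and the cells of the slots, the matchings in different cells are independent.

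We realize the clocks by thinning Poisson processes of \emph{proposals}, whose rates do not depend on the types and have bounded total at each vertex. The model is then a function of $N$ independent \emph{seeds}. The seed of a vertex holds its type, its cells and the proposals leaving it. By comparison with a Yule process, the number of paths of proposals from a given vertex with monotone times has bounded second moment.

\begin{lemma}\label{lem:greedy}
For each active cell and $t\le T$, summing over its tails $i$ and heads $j$,
\[
\EE\sum_{i,j}w_{ij}\,\big|\PP(i,j\text{ are free at time }t\mid\text{types, cells})-(1+t)^{-2}\big|=o(N).
\]
\end{lemma}

\begin{proof}
By Chebyshev's inequality, the total clock rate at a slot is $1+o(1)$ for all but $o(N)$ slots, in expectation. The status of $i$ and $j$ is decided by following rings backward in time. This exploration has bounded expected size. The clock rates are $o(1)$ and have bounded row and column sums. So, on average over $(i,j)$, the exploration meets an exceptional slot or revisits a vertex with probability $o(1)$. It thus couples with two independent Poisson trees. In such a tree the root is free at time $t$ with probability $\varphi(t)=\exp(-\int_0^t\varphi)$, that is, $\varphi(t)=1/(1+t)$.
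\end{proof}

We again use pins. The color of each slot is revealed at an independent exponential time of rate one, included in the seed. We observe the colors revealed before a time $s$ that is uniform in $[0,\eta]$. Fix an active cell and let $Z$ be its timed matching. Let $\cG$ consist of the pins and all visible data except $Z$. Let $\nu_i$ be the law of the color of slot $i$ given $\cG$.

\begin{lemma}[Stability]\label{lem:stable}
For each $s$, couple two copies of the seeds so that the expected number of differing seeds is $o(N)$. Then, on average over $s$, we have $\EE\sum_i|\nu_i-\nu'_i|^2=o(N)$. The sum runs over the slots of the vertices whose seeds agree.
\end{lemma}

\begin{proof}
Let $U$ be the set of vertices reachable from a differing seed by a path of proposals with increasing times, in either copy. By Cauchy--Schwarz, $\EE|U|=o(N)$. Every timed edge present in only one copy has both ends in $U$. Let $\cC$ consist of the following data, which are shared by the two copies:
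\begin{itemize}[nosep]
\item the set $U$, and the types, cells and pinned slots of both copies on $U$;
\item the part of $\cG$ attached to vertices outside $U$ or to edges not contained in $U$.
\end{itemize}
Given $\cG$, the variable $\cC$ has entropy $o(N)$. So $\Inf(\omega;\cC\mid\cG)=o(N)$.

The posterior given $\cG$ is proportional to $e^{\ell(\omega)}$ on the assignments consistent with $\cG$, where
\[
\ell(\omega)=\sum_v\log\tau(\omega_v)+\sum_{ij\text{ matched}}\log K_{ij}-\int_0^T\sum_{i,j\text{ free at }t}w_{ij}K_{ij}\,dt,
\]
with the sums over pairs taken within the observed cells. Omitting the edges inside $U$ gives a $\cC$-measurable function $\ell_\cC$ with $|\ell-\ell_\cC|\le C|U|$. Every assignment consistent with $\cC$ is consistent with $\cG$. Bounding entropy by cross-entropy,
\[
\Ent(\omega\mid\cC)\le\EE\Big[\log\sum_{\omega'\text{ consistent with }\cC}e^{\ell_\cC(\omega')}-\ell_\cC(\omega)\Big]\le\Ent(\omega\mid\cG)+2C\,\EE|U| .
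\]
Hence also $\Inf(\omega;\cG\mid\cC)=o(N)$.

Now run fresh pins, at the same positions in both copies, for an additional time $t$. Under any conditioning that determines the slots, the entropy of $\omega$ decreases at a rate equal to the sum of the entropies of the slot colors. Consider two nested conditionings. By Pinsker's inequality, the expected sum of squared distances between their marginals, integrated over $t$, is at most twice the information about $\omega$ that the larger one adds.

So for $t$ uniform in $[0,\gamma]$, the marginals given $\cG$, given $(\cG,\cC)$ and given $\cC$ agree up to a squared error $o(N)/\gamma$. The same holds in the second copy, and the marginals given $\cC$ coincide in the two copies outside $U$. Finally, the marginals given $\cG$ are bounded martingales in the pinning time. On average over $s$, the fresh pins therefore move them by a squared error at most $C\gamma N/\eta$. Let $\gamma\to0$ slowly.
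\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
Let $h$ be Lipschitz, and let $g_v=\sum_jh(\nu_j,c_j)$, summed over the heads at $v$ in the fixed cell. For every host $A$ with entries $o(1)$,
\[
\EE\big\|A(g-\EE[g\mid s])\big\|^2=o(N).
\]
\end{lemma}

\begin{proof}
Fix $\zeta>0$, and let $\Pi$ project onto the eigenspaces of $A$ with eigenvalues at least $\zeta$ in absolute value. Since $\operatorname{tr}A^2=o(N)$, the rank of $\Pi$ is $o(N)$. As $\|g\|\le C\sqrt N$, we can round $\Pi g$ to a point $\xi$ of a net of size $e^{o(N)}$, with error at most $\zeta\sqrt N$.

For each $s$, apply Marton's inequality to the law of the seeds given $\xi$. This produces a second copy of the seeds that is independent of $\xi$ and differs from the first in $o(N)$ places, in expectation. By Lemma~\ref{lem:stable}, $\EE\|\xi-\Pi g'\|^2\le2\zeta^2N+o(N)$. By independence, this also bounds the variance of $\Pi g'$ given $s$. The remaining eigenvalues contribute at most $C\zeta^2N$. Let $\zeta\to0$.
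\end{proof}

\begin{lemma}[Hosts with a common symmetry]\label{lem:sym}
Let $A,A'$ be hosts on the same vertex set, both invariant under a permutation group $\Gamma$. Suppose that $A\one_O=A'\one_O$ for every orbit $O$. Then $|h_S(A)-h_S(A')|\le\eps(R')+o(1)$, where $\eps(R')\to0$ as $R'\to\infty$, uniformly in $R$ and $T$.
\end{lemma}

\begin{proof}
The pins change $h_S$ by at most $\eta\Delta\log Q$. We replace $A$ by $A'$ in one active cell at a time. For the current cell,
\[
\Ent(\omega\mid\cG,Z)=\Ent(\omega\mid\cG)-\Inf(c;Z\mid\cG),
\]
where $c$ lists the colors in the cell. Only the last term depends on the host used in this cell.

\paragraph{The colors are nearly independent.} Call a slot \emph{idle} if it lies in the current cell or in an inactive one. Let $b(s)=\EE\sum_{i\text{ idle}}\Ent(\nu_i)$, a nonincreasing function of $s$. The current cell contains each idle slot independently with probability $\vartheta=1/(R'+1)$. Revealing its colors is thus no more informative than running the pins for an extra time $\gamma=-\log(1-\vartheta)$. Conditioning each color on all the others gives $\Ent(c\mid\cG)\ge\vartheta\,b(s+\gamma)$. So the total correlation $\mathrm{TC}=\vartheta\,b(s)-\Ent(c\mid\cG)$ satisfies
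\begin{equation}\label{eq:tc}
\EE_s\mathrm{TC}\le\frac\gamma\eta\cdot\frac{\Delta N\log Q}R .
\end{equation}

\paragraph{The information in a cell.} Put
\[
k_{ij}=\sum_a\frac\alpha{\alpha_a}\nu_i(a)\nu_j(a),\qquad L=\EE\sum_{ij\in Z}\log\frac{K_{ij}}{k_{ij}} .
\]
Bound $\Ent(c\mid\cG,Z)$ by predicting a free slot with $\nu_i$, and a matched pair with the law proportional to $\nu_i(a)\nu_j(a)/\alpha_a$. This gives the lower bound below. Comparing the law of $Z$ given $c$ with the greedy process of rates $w_{ij}k_{ij}$ gives the upper bound:
\begin{equation}\label{eq:sandwich}
L-\mathrm{TC}\ \le\ \Inf(c;Z\mid\cG)\ \le\ L+\EE\int_0^T\sum_{i,j\text{ free at }t}w_{ij}(k_{ij}-K_{ij})\,dt .
\end{equation}

Given the types and cells, $Z$ is independent of $\cG$. When $K_{ij}>0$ we have $\nu_i(c_i)\nu_j(c_j)\le k_{ij}/K_{ij}\le C$, and $-\log\nu_i(c_i)$ has exponential tails. So the logarithm may be truncated. By Lemma~\ref{lem:greedy}, $L$ and the last term of~\eqref{eq:sandwich} equal, up to $o(N)$,
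\[
\frac T{1+T}\,\EE\sum_{i,j}w_{ij}K_{ij}\log\frac{K_{ij}}{k_{ij}}\qquad\text{and}\qquad\frac T{1+T}\,\EE\sum_{i,j}w_{ij}(k_{ij}-K_{ij}).
\]

Approximate the summands by finite sums of products of Lipschitz functions of $(\nu_i,c_i)$ and of $(\nu_j,c_j)$. Both expressions become combinations of terms $\EE f^\top Ag$, with $g$ as in Lemma~\ref{lem:conc} and $f$ its analogue for tails. By that lemma, we may replace each term by $\EE[f\mid s]^\top A\,\EE[g\mid s]$.

The second expression then vanishes, because $\nu_i(a)$ and $\one[c_i=a]$ have the same mean. In the first, $\EE[g\mid s]$ is constant on the orbits of $\Gamma$, because the law of the model is $\Gamma$-invariant. So $A\,\EE[g\mid s]=A'\,\EE[g\mid s]$, and $L$ is the same for both hosts up to $o(N)$. Summing~\eqref{eq:tc} over the cells gives
\[
|h_S(A)-h_S(A')|\le(2\eta+\gamma/\eta)\Delta\log Q+o(1).
\]
Take $\eta=\sqrt\gamma$.
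\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:host}]
A disjoint union of copies of a host has the same value of $h_S$ as the host itself. Lemma~\ref{lem:sym}, with a transitive group, compares $b$ copies of $J_a$ with $J_{ab}$, and $J_{ab}$ with $a$ copies of $J_b$. So all large complete hosts have nearly the same value. It remains to compare a host $A$ on a set $V$ with some large complete host.

By Birkhoff's theorem, $A_{uv}=\sum_{\pi:\,\pi(u)=v}\lambda_\pi$ for nonnegative weights on the symmetric group $\mathfrak S$ of $V$. Since $A$ is symmetric, we may assume $\lambda_\pi=\lambda_{\pi^{-1}}$. Define a host on $\mathfrak S$ by $\widetilde A_{g,g'}=\lambda_{g'g^{-1}}$. Its entries are at most $\max A_{uv}$. Right multiplication acts transitively and preserves $\widetilde A$, so Lemma~\ref{lem:sym} compares $\widetilde A$ with $J_{|\mathfrak S|}$.

Now let $\Gamma$ be the stabilizer of a vertex $v_0$, acting by right multiplication. Its orbits are $O_v=\{g:g(v_0)=v\}$, and $\widetilde A\one_{O_v}$ equals $A_{uv}$ on $O_u$. Choose $g_v\in O_v$, and place a copy of $A$ on $\{g_vh:v\in V\}$ for each $h\in\Gamma$. This disjoint union is $\Gamma$-invariant and acts on the indicators of orbits as $\widetilde A$ does. A last application of Lemma~\ref{lem:sym} compares it with $\widetilde A$.
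\end{proof}

\section{Missing proofs from Section~\ref{sec:transfer}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a small $\eps$. We write $\eps'$ for quantities that depend only on $d,\Phi,\eps$ and tend to zero with $\eps$. Constants $C$ depend only on $d$ and $\Phi$.

\paragraph{Planting the Gibbs measure.} Let $Y_0$ be a uniform sequence of $\lfloor dn/2\rfloor$ edges, let $y$ be uniform and independent of it, and draw $x$ with probability proportional to $e^{n\cE(Y_0,y,x)}$. For $S\in\{y,(y,x)\}$ put
\[
\Def_S(Y)=\Def(Y\mid S)+n\log p-\Ent(S).
\]
Then $\Def_y(Y_0)=0$ and $\Def_{y,x}(Y_0)=-\Ent(x\mid y,Y_0)$, so
\[
\Phi(J_n)=\EE\,\cE(Y_0,y,x)-\Def_{y,x}(Y_0)/n+O(n^{-1/2}).
\]

Apply Proposition~\ref{prop:plant}. Refine the color of each edge by the inputs and states of its ends, and by whether their degrees exceed a constant $\Delta$. This preserves the planted property. Delete the edges at vertices of degree above $\Delta$. Their expected number is $O(\eps n)$ for large $\Delta$, since $\EE\,\err\le\eps n$ and the degrees of $Y_0$ have bounded second moments. Then delete all colors with fewer than $\alpha_{\min}n$ edges, where $\alpha_{\min}$ is $\eps$ divided by the number of colors.

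The resulting sequence $Y$ has $\EE\,\err(z,Y)\le\eps'n$, and hence $\Ent(z\mid y,x,Y)\le\eps'n$. Therefore
\begin{equation}\label{eq:after}
\Def_y(Y)\le\eps'n,\qquad\EE\,\cE(Y,y,x)-\Def_{y,x}(Y)/n\ge\Phi(J_n)-\eps',\qquad\EE|Y|\ge(d/2-\eps')n .
\end{equation}

\paragraph{Extracting a law on types.} Order the half-edges at each vertex uniformly at random. This defines types $\omega_v$ and a matching $Z$ of slots, which is uniform among the color-preserving matchings given $\omega$. The empirical law $\tau$ of the types is balanced and takes polynomially many values. It determines the energy, which we write as $\cE(\tau)$, and $|Y|=\alpha n$.

Relabel the vertices and reorder the edges uniformly at random. This does not increase $\Def_S(Y)$. Given $\tau$, the pair consisting of $\omega$ and the ordered matching is now uniform on a set whose size has logarithm
\[
n\Ent(\tau)+\sum_c\log(\alpha_cn)!+\log(\alpha n)!+O(\log n).
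\]
Its entropy given $(S,Y)$ is $\EE\sum_v\log(\deg v)!+\Ent(\omega\mid S,Z)$. Stirling's formula gives
\begin{equation}\label{eq:meanfield}
\Def_S(Y)/n\ge\EE\big[\Theta(\tau)+\Ent_\tau(\omega\mid S,Z)/n\big]-o(1),
\end{equation}
where $\Ent_\tau$ is entropy for the given value of $\tau$, and
\[
\Theta(\tau)=\log p-\Ent(\tau)+\EE_\tau\log(\deg)!+\sum_c\alpha_c\log\frac{e^2}{\alpha_c\alpha}.
\]

Choose $R'$ as in Proposition~\ref{prop:host}. Then choose $R\ge\Delta$ and $T$ so that $\iota\log R$ is small in terms of $\eps$, $\Delta$ and the number of colors, where $\iota=R'/R+1/(1+T)$. By Lemma~\ref{lem:greedy}, the greedy model leaves at most a fraction $\iota+o(1)$ of the slots unmatched.

Fix $\tau$ and run the greedy model on $J_n$. Complete its matching uniformly within each color, as far as possible. The completion reveals no more about $\omega$ than the colors of the unmatched slots. By symmetry, the completed matching is a uniform maximum color-preserving matching given the types. Independent types can be coupled with a uniform arrangement of the exact counts $n\tau$ so that $O(\sqrt n)$ of them differ, in expectation. Adding or removing one slot at a time, the uniform matchings can be coupled so that $O(\sqrt n)$ pairs differ. Such changes affect entropies by $O(\sqrt n\log n)$. Hence $h_S(J_n)\le\Ent_\tau(\omega\mid S,Z)/n+\eps$ for large $n$. By Proposition~\ref{prop:host}, for small $\delta$,
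\begin{equation}\label{eq:hA}
h_S(A)\le\Ent_\tau(\omega\mid S,Z)/n+2\eps .
\end{equation}

\paragraph{Running the model on the host.} Run the greedy model on $A$. Let $\widetilde Y$ be the set of its edges $(u,v)$, each marked by its cell and its time $t$. As a reference, take uniform inputs and an independent Poisson process of marked edges with intensity
\[
\frac{\alpha A_{uv}}{dR(1+t)^2}\qquad\text{in each active cell, for }t\le T.
\]
Let $\widetilde\Def_y$ be the relative entropy of $(y,\widetilde Y)$ with respect to this reference, and put $\widetilde\Def_{y,x}=\widetilde\Def_y-\Ent(x\mid y,\widetilde Y)$.

By Bayes' rule, $\widetilde\Def_S$ is a sum of two terms. The first is the mean logarithm of the joint density of the types, cells and timed slot matching, divided by the reference density. By Lemma~\ref{lem:greedy}, the exponential factors in the two densities cancel up to $o(N)$. By~\eqref{eq:rates}, this term is then
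\[
N\log p-N\Ent(\tau)-2\alpha N\log R+\EE\sum_{e\in\widetilde Y}\log\frac{R^2(1+t_e)^2}{\alpha_{c(e)}\alpha}+o(N).
\]
The summands are nonnegative and $\int_0^\infty(1+t)^{-2}\log(1+t)\,dt=1$. So the expected sum is at most $N\sum_c\alpha_c\log(e^2R^2/\alpha_c\alpha)+o(N)$.

The second term is $\Ent(\cV\mid S,\widetilde Y)+Nh_S(A)$. To recover $\cV$ from $(S,\widetilde Y)$, it suffices to list the directions and cells of the unmatched slots, and to order the slots at each vertex. By the choice of $\iota$, this has entropy at most $\eps N+N\EE_\tau\log(\deg)!$. Altogether
\[
\widetilde\Def_S/N\le\Theta(\tau)+h_S(A)+2\eps .
\]
Averaging over $\tau$, and using~\eqref{eq:meanfield} and~\eqref{eq:hA}, we obtain
\begin{equation}\label{eq:moved}
\EE\,\widetilde\Def_S/N\le\Def_S(Y)/n+5\eps .
\end{equation}

\paragraph{Conclusion.} In the greedy model the star of a vertex is determined by its type, apart from unmatched slots. So the mean energy is at least $\cE(\tau)-\eps'$. By the Gibbs variational principle,
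\[
\EE\,\Phi(\widetilde Y,y)\ge\cE(\tau)-\eps'+\Ent(x\mid y,\widetilde Y)/N\ge\cE(\tau)-\widetilde\Def_{y,x}/N-\eps'.
\]

The reference law is a product over the vertices, each factor describing an input and the outgoing edges. By Marton's inequality, we can couple $(y,\widetilde Y)$ with the reference so that at most $(N\widetilde\Def_y)^{1/2}$ factors differ, in expectation. The reference degrees have bounded second moments, and the expected numbers of edges agree up to $o(N)$. Changing first the edges and then the inputs thus changes $\EE\Phi$ by at most $C(\widetilde\Def_y/N)^{1/4}+o(1)$. Raising the reference intensity to $A/2$ changes it by at most $C(d/2-\alpha+\iota)$. Hence, for every $\tau$,
\[
\Phi(A)\ge\cE(\tau)-\widetilde\Def_{y,x}/N-C(\widetilde\Def_y/N)^{1/4}-C(d/2-\alpha)-\eps'.
\]
Average over $\tau$. Jensen's inequality, \eqref{eq:moved} and~\eqref{eq:after} give $\Phi(A)\ge\Phi(J_n)-\eps'$. All thresholds on $n$ and $\delta$ depend only on $d$, $\Phi$ and $\eps$.\qed

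\subsection{Proofs of the corollaries}

Round the features of a latent layer $\Lambda$ to a $\zeta$-net with $q$ points, and multiply $\sigma$ by $\beta$. This gives a free energy $\Phi$ with $p=1$ such that
\[
|\Lambda-\Phi/\beta|\le C\zeta(1+\text{average degree})+\beta^{-1}\log q .
\]
By the Efron--Stein inequality, $\Phi(G(A))$ has variance $O(1/N)$. So Theorem~\ref{thm:main} holds for latent layers, both in expectation and with high probability.

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
With high probability both profiles lie in $\cP_{d+1}$. By compactness there are a bounded ReLU network $\rho$ and $\zeta>0$ such that two laws in $\cP_{d+1}$ are $\eps$-close whenever their $\rho$-means are $3\zeta$-close in $\ell_1$. Apply the theorem, with error $\zeta$, to the layers with $\sigma=-\|\cdot-b\|_1$, where $b$ runs over a finite $\zeta$-net of the possible means.
\end{proof}

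\begin{proof}[Proof of Corollary~\ref{cor:classic}]
Use two states, chosen and unchosen. For the independence number, let $\rho$ indicate the chosen vertices with no chosen neighbor. For the maximum cut, let it count the neighbors in the other state. For domination, let $-\rho$ indicate the vertices that are chosen or have no chosen neighbor. For bisection, let $-\cE$ be the cut size per vertex plus a large multiple of the imbalance. Moving vertices of lowest degree from the larger side shows that this penalty is exact up to $O(1/N)$ when the average degree is at most $d+1$. In each case scale $\sigma$ as above and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphon}]
By Theorem~\ref{thm:univ} and the approximation above, it suffices to treat a free energy $\Phi$ with $p=1$. Its variance on $G_n(W)$ is $O(1/n)$ uniformly in $W$, by the Efron--Stein inequality. Put $\Phi_n(W)=\EE\,\Phi(G_n(W))$.

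Suppose first that $W$ takes values in $\{0,1\}$ and has finitely many equal steps. Then $G_n(W)$ is obtained from $G(J_n)$ by assigning uniform inputs and ignoring the edges with certain pairs of inputs. So $\Phi_n(W)$ converges by Theorem~\ref{thm:main}. Such graphons are dense in the compact graphon space~\cite{Lov}. It therefore suffices to prove that $\Phi_n$ is asymptotically equicontinuous in the cut norm.

Interpolate linearly from $W'$ to $W$ in the Poisson model. The derivative of $\Phi_n$ is
\[
\frac d{2n^2}\,\EE\sum_{u\ne v}(W-W')(X_u,X_v)\log\big\langle e^{n\nabla_{uv}\cE}\big\rangle,
\]
where $\langle\cdot\rangle$ is the Gibbs average and $\nabla_{uv}$ is the effect of adding an edge. For each $x$, the array $n\nabla_{uv}\cE$ is bounded and uniformly close to a step function with boundedly many parts. Indeed, it suffices to record for each vertex its state and the rounded increments of $\rho$. Sampling boundedly many $x$ from the Gibbs measure shows that the logarithm is within $\zeta$ in $L^1$ of a bounded step function with $C_\zeta$ parts.

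The expected cut norm of the sampled matrix $(W-W')(X_u,X_v)$ is at most $\|W-W'\|_\square+O(n^{-1/4})$, by the first sampling lemma~\cite[Lemma 10.6]{Lov}. Hence
\[
|\Phi_n(W)-\Phi_n(W')|\le C\zeta+C'_\zeta\big(\|W-W'\|_\square+n^{-1/4}\big),
\]
which is the required equicontinuity.
\end{proof}

\end{document}
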